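\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\Sym}{{\mathbf S}}
\newcommand{\Herm}{{\mathbf H}}
\newcommand{\succe}{\succ_e}
\newcommand{\succeqe}{\succeq_e}
\newcommand{\preceqe}{\preceq_e}
\newcommand{\ii}{{\rm i}}
\newcommand{\mr}{\operatorname{mr}}
\newcommand{\mrdual}{\operatorname{mr_{dual}}}
\newcommand{\rank}{\operatorname{rank}}

\title{The theorems of Reiers{\o}l and Shapiro,\\ one diagonal entry at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the question of when data corrupted by independent measurement
errors support at most one linear relation. For a real positive definite
covariance matrix, Reiers{\o}l's theorem says that this happens exactly when the
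inverse has positive entries, up to changing the signs of variables. We give a
short proof in which both implications follow from the effect on the inverse of
lowering a single diagonal entry. It needs no Perron--Frobenius theory, no
induction on the dimension and no perturbation argument. Shapiro's theorem and
the dual theorem of Ning, Georgiou, Tannenbaum and Boyd then follow from a
geometric series. We also shorten the proof of their sufficient condition for
irreducible complex covariances of size $n$, and show that the angle $\pi/2^n$
in that condition can be raised to $\pi/n$, which is optimal for $n\geq3$.
\end{abstract}

\section{Introduction}

Linear relations among variables appear as null vectors of their covariance
matrix. Independent measurement errors conceal these relations by adding unknown
nonnegative amounts to the diagonal. The scheme of Frisch \cite{Frisch} asks how
many relations can be recovered by lowering the diagonal again.

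One relation can always be produced in this way. For a real positive definite
covariance, the case where no more than one is possible is characterized by a
theorem of Reiers{\o}l \cite{Reiersol}; see also
\cite{Koopmans,Kalman,KlepperLeamer,BekkerDeLeeuw}. Shapiro \cite{Shapiro} gave
a counterpart in which the diagonal may be raised as well as lowered. Ning,
Georgiou, Tannenbaum and Boyd \cite{NGTB} derived both results from a third
theorem, on a dual decomposition, and added a sufficient condition for complex
covariances.

Our purpose is to give a simpler proof of Reiers{\o}l's theorem and, through it,
of the other two real theorems, each at full strength. The idea is that lowering
one diagonal entry of a positive definite matrix adds to its inverse a multiple
of $vv'$, where $v$ is a column of that inverse. If the inverse has positive
entries, it keeps them until a null vector appears. That vector is positive, and
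it blocks any further lowering. If the inverse cannot be made positive by sign
changes, then after at most one such step it has a zero entry, and a zero entry
yields two relations.

Sections~\ref{sec:notation} and \ref{sec:model} fix the notation and the model.
Section~\ref{sec:main} states the theorems and reviews earlier proofs. The whole
proof of Reiers{\o}l's theorem is in Sections~\ref{sec:lemma} and
\ref{sec:reiersol}, and its two consequences are in Sections~\ref{sec:shapiro}
and \ref{sec:dual}. Section~\ref{sec:complex}, which is independent of these,
treats complex matrices. We conclude in Section~\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}

\begin{center}
\begin{tabular}{lp{9.6cm}}
$\Sym_n$, $\Herm_n$ & real symmetric, resp.\ Hermitian, $n\times n$ matrices\\
$M'$, $M^*$, $\|M\|$ & transpose, conjugate transpose, spectral norm\\
$M>0$ ($M\geq0$) & $M$ is positive definite (semidefinite)\\
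positive (nonnegative) & every entry is $>0$ ($\geq0$)\\
$e_k$ & $k$-th standard basis vector\\
sign change & $M\mapsto JMJ$, with $J$ diagonal and $J^2=I$\\
$M\succe0$ ($\succeqe0$, $\preceqe0$) & some sign change makes all off-diagonal
entries of $M$ $>0$ ($\geq0$, $\leq0$)\\
irreducible & the graph that joins $i\neq j$ when $m_{ij}\neq0$ is connected
\end{tabular}
\end{center}

\section{Model and assumptions}\label{sec:model}

The observed random vector is a sum
$\mathbf x=\hat{\mathbf x}+\tilde{\mathbf x}$ of signal and noise, both of mean
zero. The $n$ noise components are uncorrelated with each other and with the
signal. The covariance of $\mathbf x$ is therefore $\Sigma=\hat\Sigma+D$, where
$\hat\Sigma\geq0$ is the covariance of the signal and $D\geq0$ is diagonal. The
signal satisfies $n-\rank(\hat\Sigma)$ independent linear relations.

Only $\Sigma$ is known. We call a matrix \emph{admissible} for $\Sigma$ if it is
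positive semidefinite and equals $\Sigma-D$ for some diagonal $D\geq0$.

\section{The minimum ranks of Frisch and Shapiro}\label{sec:main}

The first problem below asks for the largest number of relations. The second
drops the sign constraint on $D$, and so depends only on the off-diagonal
entries of $\Sigma$.

\begin{problem}[Frisch]
For $\Sigma\geq0$, find
\[
\mr_+(\Sigma):=\min\{\rank(\Sigma-D)\mid \Sigma-D\geq0,\ D\geq0\text{ diagonal}\}.
\]
\end{problem}

\begin{problem}[Shapiro]
For $\Sigma$ in $\Sym_n$ or $\Herm_n$, find
\[
\mr(\Sigma):=\min\{\rank(\Sigma-D)\mid \Sigma-D\geq0,\ D\text{ real diagonal}\}.
\]
\end{problem}

Clearly $\mr\leq\mr_+$, and the choice $D=\lambda_{\min}(\Sigma)I$ shows that
both are at most $n-1$. Sign changes leave both numbers unchanged and commute
with inversion. The following theorems say when the value $n-1$ is attained.

\begin{thm}[Reiers{\o}l's theorem]\label{thm:R}
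Let $\Sigma\in\Sym_n$ with $\Sigma>0$. Then
\[
\mr_+(\Sigma)=n-1\iff\Sigma^{-1}\succe0.
\]
\end{thm}

\begin{thm}[Shapiro's theorem]\label{thm:S}
Let $\Sigma\in\Sym_n$. Then
\[
\mr(\Sigma)=n-1\iff\Sigma\text{ is irreducible and }\Sigma\preceqe0.
\]
\end{thm}

These are Theorems 2 and 3 of \cite{NGTB}, where the second is stated for
irreducible $\Sigma\geq0$. Theorem~\ref{thm:R} goes back to Koopmans
\cite{Koopmans}. The proofs of Reiers{\o}l \cite{Reiersol} and Kalman
\cite{Kalman} rest on the Perron--Frobenius theorem. Klepper and Leamer
\cite{KlepperLeamer} analyze the result in the language of regression, and
Bekker and de Leeuw \cite{BekkerDeLeeuw} give a further proof together with a
history. The proof in \cite{NGTB} avoids Perron--Frobenius theory. It uses two
lemmas on matrices with nonpositive off-diagonal entries, one of them proved by
induction, and then a second induction with a case analysis of sign patterns to
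obtain the dual theorem. It reaches Theorem~\ref{thm:R} through two inequalities
between minimum ranks, the semicontinuity of $\mr_+$, and perturbations of
$\Sigma$.

We replace all of these steps with Lemma~\ref{lem} below. The facts in that lemma
are classical. Formula \eqref{eq:SM} is that of Sherman and Morrison \cite{SM},
the threshold $1/t_{kk}$ appears in Guttman's bounds \cite{Guttman}, and the
columns of the inverse are the elementary regressions of \cite{Frisch,Koopmans}.
That a zero coefficient in a relation permits a further reduction of rank is also
familiar in this literature. The device of following signs along a ray
$A+\lambda bb'$ occurs in the induction step of \cite[Theorem 6]{NGTB}; here it
is used once, on $\Sigma^{-1}$. What we offer is the arrangement of these facts
into a short proof. Our account of the proofs preceding \cite{NGTB} is not based
on a line-by-line comparison with the originals, and individual steps below may
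well occur in them.

\subsection{Lowering a diagonal entry}\label{sec:lemma}

\begin{lemma}\label{lem}
Let $P\in\Sym_n$ with $P>0$, let $T=P^{-1}$ have entries $t_{ij}$ and columns
$t_k$, and let $\delta\geq0$.
\begin{itemize}
\item[i)] $P-\delta e_ke_k'>0$ if and only if $\delta<1/t_{kk}$, and then
\begin{equation}\label{eq:SM}
(P-\delta e_ke_k')^{-1}=T+\tau\,t_kt_k',\qquad \tau=\frac{\delta}{1-\delta t_{kk}}.
\end{equation}
As $\delta$ runs through $[0,1/t_{kk})$, $\tau$ runs through $[0,\infty)$.
\item[ii)] If $P-\delta e_ke_k'$ is singular, its null space is spanned by $t_k$.
\item[iii)] If $t_{ij}=0$, then $P-e_ie_i'/t_{ii}-e_je_j'/t_{jj}$ is positive
semidefinite of rank $n-2$.
\end{itemize}
\end{lemma}

\begin{proof}
The vectors $u_k=P^{-1/2}e_k$ satisfy $u_i'u_j=t_{ij}$ and $P^{-1/2}u_k=t_k$.
For any scalars $d_k$,
\[
P-\sum_k d_ke_ke_k'=P^{1/2}\Big(I-\sum_k d_ku_ku_k'\Big)P^{1/2}.
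\]
In i) and ii) the middle factor is $I-\delta u_ku_k'$. It multiplies $u_k$ by
$1-\delta t_{kk}$ and fixes every vector orthogonal to $u_k$. If
$\delta t_{kk}\neq1$ its inverse is $I+\tau u_ku_k'$, and otherwise its null
space is spanned by $u_k$. In iii) the vectors $u_i$ and $u_j$ are orthogonal, so
the middle factor is the orthogonal projection onto $\{u_i,u_j\}^\perp$.
\end{proof}

\subsection{Proof of Reiers{\o}l's theorem (Theorem \ref{thm:R})}\label{sec:reiersol}

Let $S=\Sigma^{-1}$ have entries $s_{ij}$ and first column $s_1$.

Suppose that $\mr_+(\Sigma)=n-1$. By Lemma~\ref{lem}\,iii), no admissible $P>0$
has a zero entry in its inverse. In particular $S$ has none, and after a sign
change $s_1$ is positive. By i), $S+\tau s_1s_1'$ is the inverse of an admissible
matrix for every $\tau\geq0$. Hence, for all $i$ and $j$,
\[
s_{ij}+\tau s_{i1}s_{j1}\neq0\quad\text{for every }\tau\geq0 .
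\]
Since $s_{i1}s_{j1}>0$, this forces $s_{ij}>0$.

Conversely, suppose that $S$ is positive after a sign change. Let
$\Sigma-D$ be admissible and singular, with $D=\sum_i d_ie_ie_i'$. The matrices
$P_k=\Sigma-\sum_{i\leq k}d_ie_ie_i'$ satisfy
\[
\Sigma=P_0\geq P_1\geq\dots\geq P_n=\Sigma-D\geq0 .
\]
Let $P_k$ be the first singular one. By \eqref{eq:SM}, positivity of the inverse
passes from each of $P_0,\dots,P_{k-2}$ to the next, so $P_{k-1}^{-1}$ is
positive. By ii), the null space of $P_k$ is spanned by a positive vector $v$.
Then
\[
0\leq v'P_nv=-\sum_{i>k}d_iv_i^2 ,
\]
so $d_i=0$ for all $i>k$. Thus $\Sigma-D=P_k$, which has rank $n-1$. \qed

\subsection{Proof of Shapiro's theorem (Theorem \ref{thm:S})}\label{sec:shapiro}

Shapiro's problem is Frisch's problem for a matrix with a large diagonal. Let $N$
have zero diagonal and the same off-diagonal entries as $-\Sigma$. For
$\lambda>\|N\|$ the matrix $P=\lambda I-N$ is positive definite, and
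\begin{equation}\label{eq:series}
\lambda^2P^{-1}=\lambda I+N+R,\qquad R=\sum_{k\geq2}\lambda^{1-k}N^k .
\end{equation}
Let $\hat\Sigma\geq0$ attain $\mr(\Sigma)$. Fix $\lambda>\|N\|$ so large that it
exceeds every diagonal entry of $\hat\Sigma$, and that every entry of $R$ is
smaller in modulus than every nonzero entry of $N$. Then $\hat\Sigma$ is
admissible for $P$, so
\[
\mr_+(P)\leq\mr(\Sigma)=\mr(P)\leq\mr_+(P).
\]
By Theorem~\ref{thm:R}, $\mr(\Sigma)=n-1$ if and only if $P^{-1}\succe0$.

A sign change of $\Sigma$ induces the same sign change of $N$, $R$ and $P^{-1}$.
It therefore remains to see that $P^{-1}$ is positive exactly when $N$ is
nonnegative and irreducible. If $N$ is nonnegative and irreducible, then for any
$i\neq j$ some power of $N$ has a positive $(i,j)$ entry, so \eqref{eq:series}
is positive. (This is the usual argument for $M$-matrices \cite{BP}.) If $P^{-1}$
is positive, then $P$, and hence $N$, is irreducible. Moreover $N$ has no
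negative entry, since by the choice of $\lambda$ that entry would remain negative
in \eqref{eq:series}. \qed

\medskip
The order in which the two theorems are proved matters. Reiers{\o}l's condition,
when it fails, fails on at most three indices, namely $1,i,j$ in
Section~\ref{sec:reiersol}. Shapiro's condition can fail for a matrix and still
hold for all its proper principal submatrices; a $4\times4$ example is given in
\cite[Section 4.4]{NGTB} to point out a gap in the original proof. Passing to
$P^{-1}$ removes the need to examine such sign patterns.

\subsection{The dual decomposition}\label{sec:dual}

The following variant was introduced in \cite{NGTB}.

\begin{problem}[Dual Frisch]
For $S\in\Sym_n$ with $S>0$, find
\[
\mrdual(S):=\min\{\rank(E-S)\mid E-S\geq0,\ E\geq0\text{ diagonal}\}.
\]
\end{problem}

\begin{thm}[{\cite[Theorem 6]{NGTB}}]\label{thm:D}
Let $S\in\Sym_n$ be irreducible with $S>0$. Then
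\[
\mrdual(S)=n-1\iff S\succeqe0 .
\]
\end{thm}

\begin{proof}
The constraint $E\geq0$ follows from $E\geq S>0$. Hence $\mrdual(S)=\mr(-S)$, and
Theorem~\ref{thm:S} applies to $-S$.
\end{proof}

\subsection{Complex-valued covariances}\label{sec:complex}

The remaining theorem of \cite{NGTB} concerns Hermitian matrices. Its proof there
uses two lemmas and bounds the arguments of the entries of an inverse. We keep
one observation from \cite[Lemma 4.4]{NGTB}, that eliminating a variable at most
doubles the angle, and apply it directly to the rank.

\begin{thm}[{\cite[Theorem 9]{NGTB}}]\label{thm:C}
Let $\Sigma\in\Herm_n$ be irreducible with $\Sigma\geq0$. If every nonzero
off-diagonal entry $z$ of $-\Sigma$ satisfies $|\arg z|<\pi/2^n$, then
$\mr(\Sigma)=n-1$.
\end{thm}

\begin{proof}
Every $M=\Sigma-D\geq0$ with $D$ diagonal satisfies the same hypotheses, so it
suffices to show that these imply $\rank(M)\geq n-1$. This is trivial for $n=1$.
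For $n\geq2$, the last row of $M\geq0$ is nonzero, so $m_{nn}>0$. The Schur
complement $Q\geq0$ of $m_{nn}$ has rank $\rank(M)-1$, and
\[
-q_{ij}=(-m_{ij})+(-m_{in})(-m_{nj})/m_{nn},\qquad i,j<n .
\]
For $i\neq j$, each of the two terms is zero or lies in the sector
$\{z\neq0:|\arg z|<\pi/2^{n-1}\}$, which is closed under addition. Thus $Q$
satisfies the angle condition for size $n-1$. Also $q_{ij}\neq0$ whenever $i$ and
$j$ are adjacent in the graph of $M$, or are both adjacent to $n$. Hence $Q$ is
irreducible, and $\rank(Q)\geq n-2$ by induction.
\end{proof}

This completes the proofs of the four theorems. As a supplement, we determine the
best angle in the last one. The argument adapts the standard proof that a ground
state is simple, in which $x$ is replaced by $|x|$. The extremal example is a
cycle with flux $\pi$, familiar from magnetic Schr\"odinger operators; see
\cite{HHOO} for the continuous setting.

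\begin{prop}\label{prop:sharp}
Theorem~\ref{thm:C} holds with $\pi/n$ in place of $\pi/2^n$. For $n\geq3$ it
fails with any larger angle.
\end{prop}

\begin{proof}
Let $\theta\in[0,\pi/n)$ bound the moduli of the arguments, and suppose that
$M=\Sigma-D\geq0$ has nullity at least $2$. Then $M$ has a null vector $x\neq0$
with a zero entry. Renumber so that its nonzero entries are
$x_l=r_le^{\ii\phi_l}$, $1\leq l\leq p$, where $p\leq n-1$, $r_l>0$ and
\[
\phi_1\leq\dots\leq\phi_p\leq\phi_{p+1}:=\phi_1+2\pi .
\]
We move the phases into a short interval without increasing $x^*Mx$.

Split each gap as $\phi_{l+1}-\phi_l=a_l+b_l$, where
$a_l=\min(\phi_{l+1}-\phi_l,\theta)$. Since $\sum a_l<\pi<\sum b_l$, the ratio
$\mu=\sum a_l/\sum b_l$ lies in $[0,1)$. The numbers $a_l-\mu b_l$ sum to zero,
so there are reals $\psi_l$, indexed modulo $p$, with
$\psi_{l+1}-\psi_l=a_l-\mu b_l$. Each difference $\psi_l-\psi_j$ is a sum of at
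most $p-1$ such increments, none exceeding $\theta$. Hence
\begin{equation}\label{eq:spread}
|\psi_l-\psi_j|\leq(n-2)\theta .
\end{equation}
Put $y_l=r_le^{\ii\psi_l}$ for $l\leq p$ and $y_l=0$ for $l>p$.

Consider distinct $j,l\leq p$ with $m_{jl}\neq0$, ordered so that the gaps leading
cyclically from $j$ to $l$ have sum $\gamma\leq\pi$. Let $B$ be the sum of their
$b$-parts, and set
\[
\alpha=\arg(-m_{jl}),\qquad \eta=\psi_l-\psi_j=\gamma-(1+\mu)B .
\]
The pair contributes $-2|m_{jl}|r_jr_l\cos(\gamma+\alpha)$ to $x^*Mx$, and the
same expression with $\eta$ in place of $\gamma$ to $y^*My$. If $B=0$, then
$\eta=\gamma$. Otherwise one of these gaps has $a$-part $\theta$, so
$B\leq\gamma-\theta$ and $2\theta-\gamma\leq\eta\leq\gamma$. Since
$|\alpha|\leq\theta$, this and \eqref{eq:spread} give
\[
|\eta+\alpha|\leq\gamma+\alpha\leq\pi+\theta\leq2\pi-|\eta+\alpha| .
\]
In both cases $\cos(\eta+\alpha)\geq\cos(\gamma+\alpha)$. The diagonal
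contributions are unchanged, so $y^*My\leq x^*Mx=0$, and therefore $My=0$.

By irreducibility there is $k>p$ with $m_{kl}\neq0$ for some $l\leq p$. By
\eqref{eq:spread}, the nonzero terms of $\sum_{l\leq p}(-m_{kl})y_l$ have
arguments in an interval of length at most $n\theta<\pi$. Their sum cannot
vanish, which contradicts $My=0$.

For the second claim, let $C$ be the cyclic shift of size $n\geq3$ and
\[
\Sigma=2\cos(\pi/n)I-e^{\ii\pi/n}C-e^{-\ii\pi/n}C' .
\]
This matrix is irreducible, and the nonzero off-diagonal entries of $-\Sigma$
have arguments $\pm\pi/n$. Its eigenvalues are
$2\cos(\pi/n)-2\cos((2j+1)\pi/n)$ for $0\leq j<n$. They are nonnegative and
vanish for $j=0$ and $j=n-1$, so $\mr(\Sigma)\leq n-2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Both directions of Reiers{\o}l's theorem can be read off from the way the inverse
changes when one diagonal entry is lowered. Proving that theorem first also
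simplifies its companions: Shapiro's theorem is the case of a large diagonal, and
the dual theorem is Shapiro's theorem for $-S$. For complex covariances, the
elimination of one variable at a time gives the condition of \cite{NGTB}, and a
separate argument gives the optimal angle. The angle condition is sufficient
only, and we have not characterized the Hermitian matrices of minimum rank $n-1$.

\end{document}
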